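# The Cost of Many Exact Variates from a Bounded Orthomonotone Density in High Dimension

Claude

*Autonomous unpublished manuscript*

A density on $[0,1]^d$ is orthomonotone if it is nonincreasing in each argument. Suppose that such a density is given as a black box, that it is bounded by a known constant $B>1$, and that $n$ independent exact variates are needed. We count only evaluations of the density, and let $d\to\infty$ with $B$ fixed. The least worst-case expected number of evaluations per variate tends to $B$, the cost of naive rejection, if $\log n=o(\sqrt d)$. It tends to 1 if $\log n\gg\sqrt d\log^{5/2}d$ and $n^{1/d}=o(\sqrt d)$. It tends to 0 if $n^{1/d}\gg\sqrt d$. Rejection methods whose bounds are deduced from stored function values, adaptive tables included, remain at cost $B$ throughout the middle range. The generator that attains 1 uses no such bound.

*Key Words and Phrases:* Adaptive rejection, lower bounds, multivariate densities, random variate generation, unimodality

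## 1. INTRODUCTION

Let $\mathcal F=\mathcal F(d,B)$ be the class of densities $f$ on $[0,1]^d$ that are nonincreasing in each coordinate and satisfy $f(0)\le B$. Naive rejection generates a variate from any such $f$ with $B$ expected evaluations.

Devroye [1997] gave general-purpose generators for orthomonotone densities. His algorithm universal-1 takes $\sum_{i\le d}(\log B)^i/i!$ iterations, a number that tends to $B$ as $d\to\infty$. For the case in which many variates are needed, he proposed static and adaptive tables. The adaptive table stores all pairs $(x,f(x))$ seen so far and rejects from the upper bound that they imply. He proved that its acceptance rate tends to one, and he singled out adaptive methods that use the stored pairs as the most promising exact methods in high dimension.

This leaves two questions. How many variates must be requested before a table helps? Can another exact method do better sooner? We show that tables are useless until $n$ is about $d^{d/2}$. Another exact method reaches one evaluation per variate at $n=\exp(d^{1/2+o(1)})$, and no method improves on naive rejection appreciably earlier.

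A *generator* knows $n,d,B$. It chooses evaluation points sequentially, as measurable functions of its random input and the values received. For every $f\in\mathcal F$, it must halt almost surely and return $n$ independent vectors with density exactly $f$. If $Q$ is the number of evaluations, set-up included, we define

$$c(n,d,B)=\inf_{\text{generators}}\ \sup_{f\in\mathcal F}\ \frac{\mathrm E\,Q}{n}.$$

All other computation is free.

## 2. RELATED PROBLEMS

Adaptive rejection goes back at least to Gilks and Wild [1992]. Its minimax performance has been studied by Achddou et al. [2019] for Hölder densities, and by Chewi et al. [2022] for shape-constrained distributions on a path or a tree. The lower bounds in those papers concern rejection methods. Theorem 1 below concerns all generators.

The closest results in high dimension deal with the approximation of monotone functions to a fixed accuracy $\epsilon$. Deterministic methods need order $2^d$ values [Hinrichs et al. 2011], and a uniform grid with $(d/\epsilon)^d$ points suffices [Papageorgiou 1993; Kunsch 2019]. Randomized methods need $\exp(d^{1/2+o(1)})$ values. For Boolean functions, this is due to Bshouty and Tamon [1996] and Blum et al. [1998], and for the cube to Kunsch [2019]. We borrow low-degree polynomials, random unions of boxes and half-space examples from this literature.

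An approximation of $f$ does not yield an exact generator, however. If the approximation misses mass $\eta$, then restoring that mass by rejection takes about $B/\eta$ evaluations with probability $\eta$, and nothing has been gained. Overcoming this is the main task of the present article.

## 3. OVERVIEW OF THE RESULTS

**THEOREM 1.** *Fix $B>1$, and let $n=n(d)\ge1$ and $d\to\infty$.*

(A) *If $\log n=o(\sqrt d)$, then $c(n,d,B)\to B$.*

(B) *If $\log n/(\sqrt d\log^{5/2}d)\to\infty$ and $n^{1/d}=o(\sqrt d)$, then $c(n,d,B)\to1$.*

(C) *If $n^{1/d}/\sqrt d\to\infty$, then $c(n,d,B)\to0$.*

By a *table method* we mean any rejection algorithm of the following kind. It may evaluate $f$ wherever it likes, and it stores the results. Before each iteration, it picks bounds $0\le h\le g$ that enclose every member of $\mathcal F$ consistent with the stored values. It then draws $(X,U)$ uniformly under the graph of $g$ and accepts $X$ if $U\le f(X)$. It evaluates $f(X)$ unless $U\le h(X)$. Both of Devroye's tables are of this kind.

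**THEOREM 2.** *Fix $B>1$. If $n^{1/d}=o(\sqrt d)$, there is an $f\in\mathcal F$ on which every table method needs at least $(B-o(1))n$ expected evaluations to generate $n$ variates.*

**Table I. Limiting Worst-Case Number of Evaluations per Variate**

| Range of $n$ in Theorem 1 | Best table method | Best generator |
|---|---|---|
| (A) | $B$ | $B$ |
| (B) | $B$ | $1$ |
| (C) | $0$ | $0$ |

Section 4 proves part (C), Theorem 2 and the lower bound in part (B). Section 5 constructs the generator for part (B). Section 6 proves part (A). The inequalities of Hoeffding, Chernoff and Efron–Stein used below can be found in Boucheron et al. [2013].

## 4. TABLE METHODS

Vectors are ordered componentwise. A *down-set* is a set that contains $y$ whenever it contains some $x\ge y$.

### 4.1 A Static Table

Let $K\ge3$. Place knots $0=t_0<\dots<t_{K-1}=1$ on each axis, with

$$t_j-t_{j-1}=p_j=\frac2K\sin^2\frac{\pi j}{K},\qquad 1\le j\le K-1.$$

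These are the classical Fejér–Korovkin weights. They satisfy $\sum p_j=1$ and $\sum\sqrt{p_jp_{j+1}}=\cos(\pi/K)$.

Evaluate $f$ at the $K^d$ grid points. On each cell, let $g$ and $h$ be the values of $f$ at the lower and upper corner. Let $J$ be a vector of $d$ independent indices with law $(p_j)$. Then $\int(g-h)$ is at most $B$ times the total variation distance between $J$ and $J-(1,\dots,1)$. The Hellinger affinity of these two laws is $\cos^d(\pi/K)$, so

$$\int(g-h)\le B\sqrt{1-\cos^{2d}(\pi/K)}\le\frac{\pi B\sqrt d}{K}.\tag{1}$$

By Wald's identity, rejection with these bounds uses $\int(g-h)$ expected evaluations per variate. Hence

$$c(n,d,B)\le K^d/n+\pi B\sqrt d/K.$$

The choice $K=\lfloor n^{1/d}/2\rfloor$ proves Theorem 1(C).

### 4.2 Densities That Fool a Table

Put $L(x)=(\sum_i x_i-d/2)/\sqrt d$. Let $M=M(d)\to\infty$, and define the band

$$V=\{x\in[0,1]^d:-M<L(x)\le M\}.$$

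By Chebyshev's inequality, $\operatorname{vol}(V)\to1$. For $q\in V$, each of the sets $[0,q]\cap V$ and $[q,1]\cap V$ lies in a simplex of volume

$$v=\frac{(2M\sqrt d)^d}{d!}\le\Big(\frac{2eM}{\sqrt d}\Big)^d.\tag{2}$$

Call a Borel down-set $G$ *admissible* if it has volume $1/B$ and

$$\{L\le-M\}\subset G\subset\{L\le M\}.$$

Then $f_G=BI_G$ belongs to $\mathcal F$. For large $d$, the half-space $\{L\le\theta\}$ of volume $1/B$ is admissible.

**LEMMA 1.** *Assume that $(N+1)v\to0$ and that $d$ is large. Let $G$ be admissible, let $\mathcal Q$ be a set of at most $N$ points, and let $x\in V$.*

(a) *If $x$ is below no point of $\mathcal Q\cap G$, then some admissible $G'$ agrees with $G$ on $\mathcal Q$ and omits $x$. It can be taken from a countable family that depends only on $G$.*

(b) *If $x$ is above no point of $\mathcal Q\setminus G$, then some admissible $G'$ agrees with $G$ on $\mathcal Q$ and contains $x$.*

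PROOF. (a) The point $x$ and the points of $(\mathcal Q\setminus G)\cap V$ lie in $V$ and are below no point of $\mathcal Q\cap G$. Replace each by a rational point below it, close enough to preserve both properties. Call the resulting set $Z$. For $|\theta|\le M$, the down-set

$$(G\cup\{L\le\theta\})\setminus\bigcup_{z\in Z}[z,1]$$

agrees with $G$ on $\mathcal Q$, omits $x$, and lies between $\{L\le-M\}$ and $\{L\le M\}$. Its volume is continuous in $\theta$. The volume is at most $1/B$ at $\theta=-M$, and by (2) it is $1-o(1)$ at $\theta=M$. Take the least $\theta$ that gives volume $1/B$. The resulting set depends only on $G$ and the finite rational set $Z$.

(b) Put $Z=\{x\}\cup(\mathcal Q\cap G\cap V)$, and argue in the same way with

$$(G\cap\{L\le\theta\})\cup\bigcup_{z\in Z}[0,z].$$

Its volume is $o(1)$ at $\theta=-M$ and at least $1/B$ at $\theta=M$. $\square$

### 4.3 Adaptive Tables

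We prove Theorem 2. Put $N=dn$, and let $M\to\infty$ so slowly that $Mn^{1/d}/\sqrt d\to0$. Then $4^dNv\to0$. Let $G$ be the admissible half-space, and take $f=f_G$.

While the table has at most $N$ entries, Lemma 1 and (2) show that $g\ge B$ and $h=0$ on all of $V$, except for a set of volume at most $2Nv$. Thus $\int g\ge B-o(1)$ and $\int h=o(1)$. Each such iteration accepts with probability at most $1/B+o(1)$, and it evaluates $f$ with probability $1-o(1)$.

We may assume that $\mathrm EQ\le Bn$, so that $\Pr\{Q>N\}\le B/d$. The iterations just described then produce at least $(1-B/d)n$ acceptances on average. Their expected number is therefore at least $(B-o(1))n$, and so is $\mathrm EQ$. $\square$

*Remark.* The same estimates apply to deterministic integration of monotone functions with values in $[0,1]$. Given $N$ values of $I_{\{L\le0\}}$, (2) provides two consistent monotone functions whose integrals differ by at least $1-1/(6M^2)-2Nv$. Together with (1), this shows that the complexity at any fixed error below $1/2$ is $(\Theta(\sqrt d))^d$.

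### 4.4 One Evaluation per Variate Is Needed

Exactness forces even an arbitrary generator to certify its outputs.

**LEMMA 2.** *Under the conditions of Lemma 1, run a generator on $f_G$. Almost surely on $\{Q\le N\}$, every output in $V$ lies below an evaluated point of $G\cap V$.*

PROOF. Suppose that an output $x\in V$ lies below no evaluated point of $G$. Take $G'$ from Lemma 1(a). With the same random input, the generator makes the same run on $f_{G'}$, and returns a point outside $G'$. For each fixed $G'$ this has probability zero, and there are only countably many $G'$. Finally, a point of $G$ that lies above $x$ belongs to $V$. $\square$

Take $N$, $M$ and $G$ as in Section 4.3, and again assume that $\mathrm EQ\le Bn$. Two points of $V$ below the same $q\in V$ are within $\ell_1$ distance $4M\sqrt d$. A ball of this radius has volume $4^dv$. The probability that a given output lies outside $V$, or has another output within this distance, is therefore at most

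$$B(1-\operatorname{vol}V)+nB4^dv=o(1).$$

On $\{Q\le N\}$, the remaining outputs require distinct evaluations by Lemma 2. Hence $\mathrm EQ\ge(1-o(1))n$, which is the lower bound in Theorem 1(B).

## 5. A GENERATOR WITHOUT A DOMINATING CURVE

We first solve a discrete problem. Let $\mu$ be the uniform law on $\Omega=\{0,1\}^D$, and let $A\subset\Omega$ be an unknown down-set. A *query* asks whether a point is in $A$.

**THEOREM 3.** *Fix $0<\gamma<1/2$. For all large $D$, there are a number $\lambda=\exp(O(\gamma^{-1}\sqrt D\log^2D))$ and an algorithm that returns a random multiset $\Xi$ in $\Omega$ such that, for every down-set $A$:*

(i) *the part of $\Xi$ in $A$ is exactly a Poisson process on $A$ with intensity $\lambda\mu$;*

(ii) *the expected size of the part outside $A$ is at most $49\gamma\lambda$;*

(iii) *the expected number of queries is at most $2\gamma\lambda$.*

The algorithm learns a set $H$ that is close to $A$, and proposes points in and near $H$ without queries. It finds the rest of $A$ by a random walk that uses one query to discard many candidates at once. The walk may miss some mass $\Delta$, and this can inflate the probability of an outcome by a factor $e^{\lambda\Delta}$. The key is a set-up for which $\mathrm Ee^{\lambda\Delta}$ is almost 1, although it makes far fewer than $\lambda$ queries.

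Throughout this section, $\gamma$ is fixed, $D$ is large, and

$$\epsilon=\frac{\gamma}{\sqrt D},\quad k=\Big\lceil\frac{10\log D}{\epsilon}\Big\rceil,\quad R=(4D+4)^k,\quad \lambda=R^8,\quad T=D^2,\quad m=D^3.$$

### 5.1 Parents and Polynomials

A *parent* of a point is obtained by changing each of its ones to zero, independently with probability $\epsilon$. Parents of points of $A$ lie in $A$. Let $X$ have law $\mu$, let $Y$ be a parent of $X$, and let $Z$ be a parent of $Y$. Write $\nu$ and $\nu'$ for the laws of $Y$ and $Z$. A *child* of $y$ is drawn from the law of $X$ given $Y=y$.

The $\chi^2$ divergences of $\nu$ and $\nu'$ from $\mu$ are at most $e^{\gamma^2}-1$ and $e^{4\gamma^2}-1$. Therefore

$$\|\nu-\mu\|_{TV}\le\gamma,\qquad\|\nu'-\mu\|_{TV}\le2\gamma.\tag{3}$$

**LEMMA 3.** *Let $U$ be $X$ or $Z$, let $\varphi:\Omega\to[0,1]$, and put $h(y)=\mathrm E\{\varphi(U)\mid Y=y\}$. There is a polynomial $p$ of degree at most $k$ with*

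$$\mathrm E(h(Y)-p(Y))^2\le D^{-10}\,\mathrm E\varphi(U),\qquad\max_\Omega|p|\le R\,\mathrm E\varphi(U).$$

PROOF. The pairs $(U_i,Y_i)$ are i.i.d., and their correlation $\rho$ satisfies $\rho^2\le1-\epsilon$. Let $\psi_I$ and $\chi_I$ be the products over $i\in I$ of the standardized bits of $U$ and of $Y$. Both families are orthonormal bases, and $\mathrm E\{\psi_I\mid Y\}=\rho^{|I|}\chi_I$.

Let $p$ consist of the terms with $|I|\le k$ in the expansion of $h$. The first bound follows from Parseval's identity and $(1-\epsilon)^k\le D^{-10}$. For the second, note that $p$ has at most $(D+1)^k$ terms. In each, $|\chi_I|\le2^k$, and the coefficient is at most $2^k\,\mathrm Eh(Y)$ in absolute value. $\square$

Let $\mathcal S$ be the family of sets $\{y\in\Omega:p(y)\ge0\}$, where $p$ has degree at most $k$. Its VC dimension is at most $R$, so by Sauer's lemma $|\mathcal S|\le(2^D+1)^R\le e^{DR}$ [Devroye et al. 1996, Ch. 13].

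### 5.2 The Walk

For an arbitrary $H\subset\Omega$, put

$$H^+=H\cup\{x:\Pr\{Y\in H\mid X=x\}>1/2\},\qquad W=A\setminus H^+.$$

One query decides membership in $W$. A walk at $x\in W$ moves as follows.

```
(algorithm step)
generate a parent y of x
if y is in H, then stay at x
else generate m − 1 independent children of y and query them
     if none is in W, then die
     else move to one of those in W, picked uniformly
```

Let $P$ be the resulting substochastic matrix on $W$, and let $\kappa=1-P1$ be the probability of death. When the starting point has law $\mu$, it and the $m-1$ children are i.i.d. given the parent. Hence $P$ is symmetric. This remains true if we count only the steps whose parent lies in a given set.

```
(algorithm trial)
generate y with law ν
if y is in H, or a query shows that y is not in A, then return nothing
generate m independent children of y and query them
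unless exactly one of them is in W, return nothing
start a walk at that child
generate t uniformly on {0, ..., T − 1} and make t steps
return the position of the walk if it is alive
```

If $y\notin A$, then no child of $y$ is in $A$, so the first query discards nothing of value. By exchangeability of the children, a walk starts at $x$ with probability $m\mu(x)\kappa(x)$. By symmetry of $P$, the trial returns $x\in W$ with probability

$$\frac mT\sum_{t<T}\sum_{x'}\mu(x')\kappa(x')P^t(x',x)=\frac mT\,\mu(x)\big(1-P^T1(x)\big).\tag{4}$$

This is a form of the regeneration representation of a stationary law [Hobert and Robert 2004]. The mass that the trials miss is

$$\Delta(H)=\sum_{x\in W}\mu(x)P^T1(x).$$

The sum in (4), taken over all $x$, also shows that a trial makes at most $m\mu(W)$ steps on average. Each point of $W$ has its parent in $A\setminus H$ with probability at least $1/2$, so $\mu(W)\le2\nu(A\setminus H)$. Thus a trial makes, on average, at most

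$$1+m\nu(A\setminus H)+m^2\mu(W)\le1+3m^2\nu(A\setminus H)\tag{5}$$

queries.

The next lemma says that missed mass always has a simple witness, of comparable size, that lies almost entirely inside $A$. It is proved in Appendix A.

**LEMMA 4.** *If $\Delta(H)>2e^{-T/50}$, then some $S\in\mathcal S$ satisfies*

$$\nu(S\setminus H)\ge\max\Big(R^{-2},\frac{\Delta(H)}{68000}\Big),\qquad\nu(S\setminus A)\le\frac{\nu(S\setminus H)}{D}.$$

### 5.3 The Set-Up

Choices below are made according to a fixed ordering of $\mathcal S$.

```
(algorithm set-up)
query r = ⌈γλ⌉ independent points with law ν; let ν* be their empirical law
pick H in 𝒮 with ν*(A \ H) ≤ D^(−8) and ν*(H \ A) ≤ 13γ
     (if there is none, let H be empty)
while some S in 𝒮 has ν(S \ H) ≥ R^(−2) and ν*(S \ (H ∪ A)) ≤ γ ν(S \ H)
     replace H by H ∪ S
return H
```

The loop runs at most $R^2$ times. So $H$ belongs to the family $\mathcal H$ of unions of at most $R^2+1$ members of $\mathcal S$, and $|\mathcal H|\le e^{R^4}$.

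**LEMMA 5.** *The set $H$ returned by the set-up satisfies*

$$\mathrm E\,\nu(A\setminus H)\le3D^{-8},\qquad\mathrm E\,\mu(H^+\setminus A)\le49\gamma,\qquad\mathrm E\,e^{\lambda\Delta(H)}\le1+2^{-D}.$$

PROOF. Apply Lemma 3 to $h(y)=\Pr\{Z\in A\mid Y=y\}$, and put $S=\{p\ge1/2\}$. Since $h=1$ on $A$, we have $\nu(A\setminus S)\le4D^{-10}$. By (3), $\int_{A^c}h\,d\nu=\nu'(A)-\nu(A)\le3\gamma$. At each point of $S\setminus A$, either $h\ge1/4$ or $|h-p|\ge1/4$. Hence $\nu(S\setminus A)\le12\gamma+16D^{-10}$.

By Hoeffding's inequality and a union bound, $\nu^*$ and $\nu$ differ by at most $D^{-9}$ on all the sets $A\setminus H'$ and $H'\setminus A$ with $H'\in\mathcal H$, except with probability

$$4\exp(R^4-2rD^{-18})\le e^{-R}.$$

Outside this exceptional event, $S$ qualifies as an initial choice, so an initial set is found. The loop adds disjoint pieces, and so increases $\nu^*(H\setminus A)$ by at most $\gamma$ in total. The final set therefore has $\nu(A\setminus H)\le2D^{-8}$ and $\nu(H\setminus A)\le15\gamma$. By (3),

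$$\begin{aligned}\mu(H^+\setminus A)&\le\mu(H\setminus A)+2\Pr\{X\notin A,\ Y\in H\}\\&\le\nu(H\setminus A)+\gamma+2\big(\nu(A)-\mu(A)+\nu(H\setminus A)\big)\le48\gamma.\end{aligned}$$

The first two claims follow.

For the third, fix $H'\in\mathcal H$ with $\Delta(H')>2e^{-T/50}$. Take its witness $S$ from Lemma 4, and put $\sigma=\nu(S\setminus H')$. The set-up can stop at $H'$ only if more than $\gamma r\sigma$ sample points fall in $S\setminus A$. That set has probability at most $\sigma/D$. A binomial variable with mean $a$ is at least $b\ge a$ with probability at most $(ea/b)^b$. Once $\gamma^2\log(\gamma D/e)\ge68001$, we obtain

$$\Pr\{H=H'\}\le\Big(\frac{e}{\gamma D}\Big)^{\gamma r\sigma}\le e^{-68001\lambda\sigma}\le e^{-\lambda\Delta(H')-R^6}.$$

Summing over $H'$ gives

$$\mathrm Ee^{\lambda\Delta(H)}\le\exp(2\lambda e^{-T/50})+e^{R^4-R^6}\le1+2^{-D},$$

because $T=D^2$ and $\log\lambda=o(D)$. $\square$

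### 5.4 Removing the Last Error

Run the set-up. Generate a Poisson process with intensity $\lambda\mu$ on $H^+$, which takes no queries. Add the points returned by a Poisson$(\lambda T/m)$ number of independent trials. Call the resulting multiset $\Xi_0$.

Let $\Pi_0$ be the law of the part of $\Xi_0$ in $A$, and let $\Pi$ be the Poisson law required in (i). By (4), given $H$, that part is a Poisson process. Its intensity is at most $\lambda\mu$ at each point, and its total intensity falls short by $\lambda\Delta(H)$. Each multiset is therefore at most $e^{\lambda\Delta(H)}$ times as likely as under $\Pi$. By Lemma 5,

$$\Pi_0\le(1+\alpha)\Pi,\qquad\alpha=2^{-D}.$$

We finish with the mixture device of Göbel et al. [2024].

```
(algorithm screen)
with probability 1/(1 + α), generate and return Ξ₀
otherwise query all of Ω, and return a multiset in A with law ((1 + α)Π − Π₀)/α
```

The second branch is well defined, since $A$ determines both laws. Property (i) holds by construction, and (ii) follows from Lemma 5. By (5) and Lemma 5, the expected number of queries is at most

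$$r+\frac{\lambda T}{m}\big(1+9m^2D^{-8}\big)+\alpha2^D\le2\gamma\lambda.$$

This proves Theorem 3. $\square$

### 5.5 From Cells to Densities

For $f\in\mathcal F$, the set

$$G=\{(x,u)\in[0,1)^{d+1}:Bu<f(x)\}$$

is a down-set of volume $1/B$. Put $\ell=\lceil2\log_2(d+1)\rceil$ and $D=(d+1)\ell$. Divide $[0,1)^{d+1}$ into cells of side $2^{-\ell}$, and label each cell by the $D$ binary digits of its lower corner.

Let $A$ be the set of cells whose lower corner is in $G$. It is a down-set in $\Omega$, its cells cover $G$, and a query costs one evaluation of $f$. On each diagonal of cells, at most one cell of $A$ is not contained in $G$. There are at most $(d+1)2^{\ell d}$ diagonals, so $\mu(A)\le1/B+1/(d+1)$.

```
(algorithm batch)
generate Ξ by algorithm screen
for each element of Ξ
     generate (X, U) uniformly in that cell
     keep X if BU < f(X)
return the kept points in random order
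```

Elements outside $A$ are never kept. By Theorem 3(i), a batch is a Poisson$(\lambda/B)$ number of i.i.d. vectors with density $f$. Its expected cost is at most $\lambda(\mu(A)+51\gamma)$.

Concatenate independent batches and return the first $n$ vectors. The number of batches is distributed as $\lceil BG_n/\lambda\rceil$, where $G_n$ is gamma$(n)$. Wald's identity gives

$$c(n,d,B)\le\Big(1+\frac{\lambda}{Bn}\Big)\Big(1+\frac B{d+1}+51B\gamma\Big).$$

Here $\log\lambda=O(\gamma^{-1}\sqrt d\log^{5/2}d)$, so $\lambda/n\to0$ in range (B). Letting $d\to\infty$ and then $\gamma\to0$ completes the proof of Theorem 1(B).

## 6. WHEN NAIVE REJECTION IS OPTIMAL

It remains to prove the lower bound in Theorem 1(A). We use a random union of boxes, in the manner of Talagrand [1996] and Blum et al. [1998]. The set must have volume exactly $1/B$, and the adjustment that achieves this must not reveal anything about the boxes.

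Let $\log n=o(\sqrt d)$ and $N=dn$. Choose an integer $w=o(\sqrt d)$ with $w/\log N\to\infty$, and choose $M\to\infty$ with $wM=o(\sqrt d)$. Lemma 2 then applies. We may assume that $\mathrm EQ\le Bn$ for every $f\in\mathcal F$. Implied constants may depend on $B$.

### 6.1 A Random Density

Draw $w$ independent pairs $(I,U)$, uniformly from $\{1,\dots,d\}\times[0,1]$. Let $\Lambda$ be the box of points that satisfy $x_I\le U$ for every pair. Uniformly over $x\in V$,

$$\pi(x):=\Pr\{x\in\Lambda\}=2^{-w}\big(1-2L(x)/\sqrt d\big)^w=(1+o(1))2^{-w}.\tag{6}$$

The maximum of two independent uniform variables has mean $2/3$. By Hoeffding's inequality,

$$\begin{aligned}\mathrm E\operatorname{vol}(\Lambda)^2&=\iint\Big(1-\frac1d\sum_i\max(x_i,x_i')\Big)^wdx\,dx'\\&\le(2/5)^w+e^{-2d/225}\le2(2/5)^w.\end{aligned}\tag{7}$$

Take independent copies $\Lambda_1,\Lambda_2,\dots$, and put

$$G_j=\{L\le-M\}\cup\Big(V\cap\bigcup_{i\le j}\Lambda_i\Big).$$

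Define $\beta$ by $1-e^{-\beta}=1/B$. For $j\le2\beta2^w$, (6) shows that the mean volume of $G_j$ is $1-\exp(-j2^{-w})+o(1)$, and that its increments in $j$ are of exact order $2^{-w}$. By (7) and the Efron–Stein inequality, the volume has variance $O((4/5)^w)$.

Put $\xi=(4/5)^{w/3}$, so that $N^2\xi\to0$. There are integers $J<J'$, with $J\sim\beta2^w$ and $J'-J=O(\xi2^w)$, such that the mean volumes of $G_J$ and $G_{J'}$ are at most $1/B-\xi$ and at least $1/B+\xi$, respectively. By Chebyshev's inequality, with probability $1-O(\xi)$,

$$\operatorname{vol}(G_J)\le1/B\le\operatorname{vol}(G_{J'}).\tag{8}$$

When (8) holds, let $G=G_J\cup(G_{J'}\cap\{L\le\theta\})$, with $\theta$ chosen to make $G$ admissible. Otherwise, let $G$ be the admissible half-space. Run the generator on $f_G$, and call its outputs $X_1,\dots,X_n$.

We also consider an *auxiliary run*. It has the same random input, receives its answers from $BI_{G_J}$, and is stopped after $N$ evaluations. (The generator's rule may be extended arbitrarily to answers that fit no density.) Let $Q'$ be its number of evaluations.

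The auxiliary run is independent of $\Lambda_{J+1},\dots,\Lambda_{J'}$. By (6), it evaluates a point of $G_{J'}\setminus G_J$ with probability $O(N\xi)$. So, with probability $1-O(N\xi)$, the two runs agree up to the $N$th evaluation, and

$$\mathrm EQ'\le\mathrm EQ+O(N^2\xi)=\mathrm EQ+o(1).\tag{9}$$

Let $\mathcal E$ be the event that (8) holds, the runs agree, and $Q\le N$. Then $\Pr\{\mathcal E\}\to1$.

### 6.2 Counting Incidences

An *incidence* is a pair $(i,j)$ with $i\le J$ and $X_j\in\Lambda_i\cap V$. We count incidences in two ways.

For $x\in V$, let $b(x)$ be the number of boxes $\Lambda_i$, $i\le J$, that contain $x$, and put $b=0$ off $V$. On $V$, $b(x)$ is binomial with mean $\beta+o(1)$. Thus $\mathrm E\int b\to\beta$ and $\mathrm E\int b^2=O(1)$.

Given the boxes, the outputs are i.i.d. with density $f_G\le B$. When (8) holds, $f_G=B$ wherever $b>0$. By the Cauchy–Schwarz inequality, events of probability $o(1)$ do not affect the first moments. Hence the expected number of incidences on $\mathcal E$ is

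$$\sum_j\mathrm E\{b(X_j)I_{\mathcal E}\}=(B\beta+o(1))n.\tag{10}$$

For the second count, say that a box $\Lambda_i$, $i\le J$, is *hit* if it contains a point of $V$ evaluated by the auxiliary run. Reveal each box when it is first hit. Given the random input and the history, an unhit box is distributed as $\Lambda$ conditioned to avoid at most $N$ points of $V$. By (6), this condition has probability $1-o(1)$. Therefore the expected number of hit boxes is at most

$$(1+o(1))J2^{-w}\,\mathrm EQ'=(\beta+o(1))\,\mathrm EQ'.$$

Suppose that an output $x\in V$ of the auxiliary run lies below an evaluated point $q\in V$. Given the history, an unhit box contains $x$ with probability at most

$$(1+o(1))\Pr\{x\in\Lambda,\ q\notin\Lambda\}=(1+o(1))(\pi(x)-\pi(q))=o(2^{-w}).$$

By Lemma 2, on $\mathcal E$ every output in $V$ is of this kind. So unhit boxes contribute $o(n)$ expected incidences on $\mathcal E$.

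Finally, a hit box that contains $a$ outputs contributes at most $1+\binom a2$ incidences. By (7), the terms $\binom a2$ have total expectation at most

$$Jn^2B^2\,\mathrm E\operatorname{vol}(\Lambda)^2=o(1).$$

Comparing with (10) and using (9), we get

$$(B\beta+o(1))n\le(\beta+o(1))\,\mathrm EQ+o(n).$$

Hence $\mathrm EQ\ge(B-o(1))n$ on average over $G$, and so for some $G$. Naive rejection gives the matching upper bound. This proves Theorem 1(A). $\square$

## SUMMARY AND FUTURE WORK

For a fixed bound $B$ and large $d$, the cost of an exact variate falls twice as $n$ grows. It falls from $B$ to 1 at $\log n=d^{1/2+o(1)}$, and from 1 to 0 when $n^{1/d}$ is of order $\sqrt d$. Table methods miss the first drop entirely.

We have located the first transition only up to a factor $\log^{5/2}d$ in $\log n$. We have not determined the cost inside either transition, or treated bounds $B$ that grow with $d$. The generator of Section 5 is not practical: it needs very large $d$, and it searches enormous families of sets. It would be interesting to attain the same number of evaluations with $\exp(d^{1/2+o(1)})$ arithmetic operations per batch.

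## APPENDIX A. Proof of Lemma 4

Put $\delta=D^{-4}$. For $C\subset W$, define

$$h_C(y)=\Pr\{X\in C\mid Y=y\},\qquad\Gamma(C)=\{y\notin H:h_C(y)\ge\delta\}.$$

Choose $C\subset W$ to maximize $\nu(\Gamma(C))-\mu(C)/8$, and write $\Gamma=\Gamma(C)$. Compare $C$ with the empty set and with $C\cup U$, using $\Gamma(C\cup U)\supset\Gamma\cup\Gamma(U)$. This gives

$$\mu(C)\le8\nu(\Gamma),\qquad\nu(\Gamma(U)\setminus\Gamma)\le\mu(U)/8\quad\text{for all }U\subset W\setminus C.\tag{11}$$

Call a step *special* if it starts in $C$, ends in $C$, or uses a parent in $\Gamma$. Write $P=P_0+P_1$, where $P_1$ accounts for the special steps. Both matrices are symmetric, nonnegative and substochastic. Inner products and norms are those of $L^2(\mu)$ on $W$. By (11),

$$\langle1,P_11\rangle\le2\mu(C)+\nu(\Gamma)\le17\nu(\Gamma).\tag{12}$$

*Ordinary steps contract.* Let $U\subset W\setminus C$. An ordinary step from $U$ to $U$ uses a parent of one of three kinds:

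- a parent in $H$, which has probability at most $1/2$ from each point of $W$;
- a parent in $\Gamma(U)\setminus\Gamma$, whose total probability is bounded in (11);
- a parent with $h_U<\delta$, in which case some child falls in $U$ with probability at most $m\delta=1/D$.

Therefore

$$\langle I_U,P_0I_U\rangle\le\Big(\frac12+\frac18+\frac1D\Big)\mu(U)\le\frac34\mu(U).$$

Since $P_0$ vanishes on $C$, the bound $\frac34\mu(U)$ holds for all $U\subset W$.

We now use Cheeger's argument [Lawler and Sokal 1988]. Give the edge $\{x,x'\}$ weight $\mu(x)P_0(x,x')$. Join each $x$ to an extra vertex by an edge of weight $\mu(x)(1-P_01(x))$. The edges leaving any $U\subset W$ then have total weight at least $\mu(U)/4$.

Let $u\ge0$ have norm one, and extend it by zero to the extra vertex. Integrating over the level sets of $u^2$, and applying the Cauchy–Schwarz inequality, we get

$$\frac14\le\sum_{\text{edges}}\text{weight}\cdot|u(x)^2-u(x')^2|\le\sqrt{(1-\langle u,P_0u\rangle)(1+\langle u,P_0u\rangle)}.$$

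The norm of a nonnegative symmetric matrix is attained at a nonnegative vector. Hence $\|P_0\|\le\sqrt{15/16}\le e^{-1/32}$.

*The missed mass is controlled by $\Gamma$.* Expand $\Delta(H)=\langle1,(P_0+P_1)^T1\rangle$ as a sum over words in $P_0$ and $P_1$. Since $\|P_1\|\le1$, the words with at most $T/1000$ factors $P_1$ contribute at most

$$(1000e)^{T/1000}e^{-0.999T/32}\le e^{-T/50}.$$

By Markov's inequality and (12), the other words contribute at most

$$\frac{1000}T\sum_{t<T}\langle P^t1,P_1P^{T-1-t}1\rangle\le1000\langle1,P_11\rangle\le17000\,\nu(\Gamma).$$

So $\Delta(H)>2e^{-T/50}$ implies $\nu(\Gamma)\ge\Delta(H)/34000>0$.

*The witness.* Apply Lemma 3 to $h_C$, and put $S=\{p\ge\delta/2\}$. We have $h_C\ge\delta$ on $\Gamma$. We also have $h_C=0$ outside $A$, because $C\subset A$ and $A$ is a down-set. Thus $|h_C-p|\ge\delta/2$ on both $\Gamma\setminus S$ and $S\setminus A$. By (11), each of these two sets has $\nu$-measure at most

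$$4\delta^{-2}D^{-10}\mu(C)\le32D^{-2}\nu(\Gamma).$$

Since $\Gamma$ is disjoint from $H$, it follows that

$$\nu(S\setminus H)\ge\frac{\nu(\Gamma)}2\ge\frac{\Delta(H)}{68000},\qquad\nu(S\setminus A)\le\frac{64}{D^2}\,\nu(S\setminus H)\le\frac{\nu(S\setminus H)}D.$$

Finally, $S$ is nonempty. The second bound of Lemma 3 therefore gives $\delta/2\le R\mu(C)\le8R\nu(\Gamma)$, and so $\nu(S\setminus H)\ge\delta/(32R)\ge R^{-2}$. $\square$
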